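# THE φ-DIVERGENCE PROXIMAL POINT ALGORITHM ON MONOTONE COMPLEMENTARITY PROBLEMS WITHOUT SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – We study what the proximal point method with φ-divergences computes when a monotone complementarity problem has no solution. We assume a constant regularization parameter, a maximal monotone operator whose domain meets the open orthant, and a kernel with $t\varphi''(t)$ nonincreasing and $t^2\varphi''(t)$ nondecreasing. The method is well defined exactly when the distance $\rho$ to solvability, in the maximum norm, is below an explicit threshold. In that case $\rho$ determines the exponential growth rate of the iterates. If moreover $\rho>0$ and the operator is semialgebraic, the normalized iterates converge to a certificate of infeasibility. For polyhedral operators, every coordinate converges after division by a geometric sequence. The ratios of these sequences encode the lexicographically least perturbation that makes the problem solvable. For affine operators, the averaged iterates approach the solution set of this perturbed problem. Counterexamples show that polyhedrality and the condition on the kernel cannot simply be omitted.

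**Keywords:** Complementarity problem, proximal point methods, φ-divergences, infeasibility, lexicographic minimization.

## 1. INTRODUCTION

Let $T:\mathbf R^n\to\mathcal P(\mathbf R^n)$ be maximal monotone, with domain $D(T)$, range $R(T)$ and graph $G(T)$. A point $z$ solves the complementarity problem NCP($T$) if, for some $u\in T(z)$,

$$z\ge0,\qquad u\ge0,\qquad\langle z,u\rangle=0.\tag1$$

When no such point exists, one wants an algorithm to certify this, and to find a small vector $v$ for which NCP($T+v$) is solvable.

The classical proximal point method has a theory of this kind. By results of Pazy [17] and of Baillon, Bruck and Reich [4], its steps converge, up to a constant factor, to the vector of least Euclidean norm in the closure of the set of such $v$. Kohlberg [14] described the piecewise linear case more precisely. Later work treats infeasible problems for augmented Lagrangian and splitting methods, *e.g.* [1, 2, 8]. This theory relies on Euclidean geometry or on the nonexpansiveness of the iteration.

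The generalized proximal point algorithm (GPPA) replaces the quadratic distance by a φ-divergence. Its iterates are strictly positive and satisfy

$$u_j^k+\lambda\varphi'(x_j^k/x_j^{k-1})=0\quad(1\le j\le n),\qquad u^k\in T(x^k).\tag2$$

It was analyzed in [12, 13] for convex minimization, and in [3, 7] for monotone operators. For problems without solutions, Burachik and Iusem [7, Th. 5] conclude, under additional hypotheses on $T$, that $\{x^k\}$ is unbounded.

We show that this unbounded sequence has a rigid structure. We assume that $\lambda>0$ is constant, that $D(T)\cap\mathbf R^n_{++}\ne\emptyset$, and that $\varphi$ belongs to a class $\Phi_6$ containing all the examples of [7]. Let $\rho$ be the infimum of $\|v\|_\infty$ over all $v$ such that NCP($T+v$) is solvable, and let $\Theta$ be the inverse function of $\lambda\varphi'$.

Theorem 1 states that GPPA is well defined if and only if $\rho<\lambda\varphi'(+\infty)$. Suppose that this holds. Theorem 2 then gives

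$$\max\{1,\|x^k\|\}^{1/k}\to\Theta(\rho).$$

If $\rho>0$ and $T$ is, for instance, semialgebraic, it also shows that $x^k/\Theta(\rho)^k$ converges to a certificate of infeasibility.

The main result, Theorem 3, concerns polyhedral operators, which include monotone linear complementarity problems. Among the vectors $v\ge0$ that make NCP($T+v$) solvable, minimize the largest entry, then the second largest, and so on. This selects a unique vector $v^*$, independent of $\varphi$, $\lambda$ and $x^0$. We prove that

$$x_j^k\big/\Theta(v_j^*)^k\quad\text{converges for every }j.$$

Where $v_j^*>0$, the limit is positive and $u_j^k\to-v_j^*$ linearly. The other coordinates converge to those of a solution of NCP($T+v^*$). When the graph of $T$ is affine, the distance from the averaged iterates to the solution set of NCP($T+v^*$) tends to zero (Corollary 1). We assume neither paramonotonicity nor strict complementarity.

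The construction of $v^*$ is that of the nucleolus [15]. Lexicographic limits are known for exponential penalty trajectories [9] and for the modified barrier method [18] in solvable linear programs. A related decomposition governs matrix scaling when no scaling exists [10]. We know of no earlier result of this type for unsolvable monotone complementarity problems.

Two ideas in the proofs are borrowed. The Kullback-Leibler divergence serves as a Lyapunov function for other kernels, as in [7, 12, 13]. The last step of Proposition 5 adapts an argument of Orabona [16] for smooth saddle point problems. The new ingredients are the elimination of the growing coordinates, one growth rate at a time, and the linear convergence estimate that allows this elimination to be repeated.

## 2. φ-DIVERGENCES

We write $\|\cdot\|$ for the $\ell_1$ norm, $\mathbf 1$ for a vector of ones, and $x_P$ for the subvector of $x$ indexed by $P$. Logarithms of vectors are taken componentwise. The letter $C$ denotes constants independent of $k$, which may change from line to line. *Linear* convergence means that the error is $O(q^k)$ for some $q<1$.

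Let $\Phi$ be the set of strictly convex $C^2$ functions on $\mathbf R_{++}$ with $\varphi(1)=\varphi'(1)=0<\varphi''(1)$. The associated divergence is $d_\varphi(x,y)=\sum_jy_j\varphi(x_j/y_j)$. We continue the numbering of kernel classes used in [7].

**DEFINITION 1:** $\Phi_6$ *is the set of* $\varphi\in\Phi$ *for which* $t\varphi''(t)$ *is nonincreasing and* $t^2\varphi''(t)$ *is nondecreasing.*

Fix $\lambda>0$ and put $g=\lambda\varphi'$ and $\beta=\lim_{t\to\infty}g(t)\in(0,+\infty]$. Until Section 7 we assume that $\varphi\in\Phi_6$, which implies $g'>0$.

**LEMMA 1:** *Let $\theta>0$, $r=g(\theta)$ and $c=\theta g'(\theta)$. Then, for all $t>0$,*

$$c\,(1-\theta/t)\le g(t)-r\le c\log(t/\theta).\tag3$$

*Proof:* For $s\ge\theta$, Definition 1 gives $c\theta/s^2\le g'(s)\le c/s$. For $s\le\theta$ both inequalities are reversed. Integrate from $\theta$ to $t$. □

The case $\theta=1$ of (3) defines the class $\Phi_4$ in [7]. By (3), $g$ maps $\mathbf R_{++}$ onto $(-\infty,\beta)$. Its inverse $\Theta$ is increasing, and $\Theta(0)=1$.

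*Example 1:* The class $\Phi_6$ contains the following kernels and their positive combinations.

| $\varphi(t)$ | $\beta$ | $\Theta(r)$ |
|---|---|---|
| $t\log t-t+1$ | $+\infty$ | $\exp(r/\lambda)$ |
| $t-\log t-1$ | $\lambda$ | $\lambda/(\lambda-r)$ |
| $(\sqrt t-1)^2$ | $\lambda$ | $\lambda^2/(\lambda-r)^2$ |

Denote the first kernel by $\psi$. For $z\ge0$ and $x>0$, with $0\log0=0$,

$$d_\psi(z,x)=\sum_j(z_j\log z_j-z_j)+\|x\|-\langle z,\log x\rangle.\tag4$$

For fixed $z$ we will use three elementary facts:

- $\|x\|\le2d_\psi(z,x)+C$;
- a bound on $d_\psi(z,x)$ keeps $x_j$ away from zero whenever $z_j>0$;
- $d_\psi(z,x^k)\to0$ if and only if $x^k\to z$.

## 3. THE NEAREST SOLVABLE PROBLEM

We first collect some known facts.

**PROPOSITION 1:** *Let $B,B'$ be maximal monotone operators on $\mathbf R^m$.*

*i) If $D(B)\cap\operatorname{int}D(B')\ne\emptyset$, then $B+B'$ is maximal monotone.*

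*ii) The sets $B(x)$, $B^{-1}(w)$ and $\overline{R(B)}$ are closed and convex, and $\operatorname{int}\overline{R(B)}\subset R(B)$.*

*iii) If $\sup_{(x,u)\in G(B)}\langle u-w,a-x\rangle<\infty$ for some $a$, then $w\in\overline{R(B)}$.*

*iv) A monotone operator whose sum with the identity is onto is maximal.*

*Proof:* See [20, Ch. 12] for (i), (ii) and (iv). Item (iii) is due to Brezis and Haraux [6]; see also [7, Lemma 3]. □

Let $\mathcal M$ be the class of maximal monotone operators, in any finite dimension, whose domain lies in the nonnegative orthant. From now on, **$T$ is maximal monotone and $D(T)\cap\mathbf R^n_{++}\ne\emptyset$.** Put $A=T+N_{\mathbf R^n_+}$, where $N$ denotes the normal cone. Then $A\in\mathcal M$, and the solution set of NCP($T+v$) is $A^{-1}(-v)$.

**DEFINITION 2:** *For $B\in\mathcal M$, let*

$$\rho(B)=\min\{r\ge0:\ -r\mathbf 1\in\overline{R(B)}\},$$
$$K(B)=\{d\ge0:\ \langle d,w+\rho(B)\mathbf 1\rangle\le0\ \text{ for all }w\in R(B)\}.$$

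**LEMMA 2:** *Let $B\in\mathcal M$.*

*i) If $w\in\overline{R(B)}$ and $w'\le w$, then $w'\in\overline{R(B)}$. In particular, $\rho(B)$ is well defined.*

*ii) $-r\mathbf 1\in R(B)$ for all $r>\rho(B)$.*

*iii) If $\rho(B)>0$, then $K(B)\ne\{0\}$.*

*Proof:* If $w\in B(a)$ and $w'\le w$, then $\langle u-w',a-x\rangle\le\langle w-w',a\rangle$ on $G(B)$. Apply Proposition 1(iii) and take closures to obtain (i). By (i), the point in (ii) is interior to $\overline{R(B)}$, so Proposition 1(ii) applies. For (iii), take an outer normal to $\overline{R(B)}$ at its boundary point $-\rho(B)\mathbf 1$. This normal is nonnegative by (i). □

Thus $\rho:=\rho(A)$ is the number defined in Section 1. If $\rho>0$, every nonzero $d\in K(A)$ is a certificate of infeasibility: $\langle d,u\rangle\le-\rho\|d\|<0$ whenever $x\ge0$ and $u\in T(x)$, which rules out $u\ge0$.

**DEFINITION 3:** $B\in\mathcal M$ *is* tame *if there is $p>0$ such that, for every small $\varepsilon>0$, some $(a,w)\in G(B)$ satisfies $\|w+\rho(B)\mathbf 1\|_\infty\le\varepsilon$ and $\|a\|\le\varepsilon^{-p}$.*

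This holds if $-\rho(B)\mathbf 1\in R(B)$. It also holds if $G(B)$ is semialgebraic. Indeed, the least norm in $B^{-1}(-(\rho(B)+\varepsilon)\mathbf 1)$ is then a finite semialgebraic function of $1/\varepsilon$, and such functions have polynomial growth [5, Prop. 2.6.1].

An operator is *polyhedral* if its graph is a finite union of convex polyhedra. The range of a polyhedral $B\in\mathcal M$ is closed and convex, and hence a polyhedron. In particular, such a $B$ is tame. We will use the following consequences of Hoffman's bound [11]; see also [19].

**PROPOSITION 2:** *Let $\Gamma$ be a finite union of polyhedra and $\pi$ a linear map.*

*i) There is $C$ such that every $b\in\pi(\Gamma)$ has a preimage in $\Gamma$ of norm at most $C(1+\|b\|)$.*

*ii) For every $b$ there are $C,\delta>0$ with the following property. If $p\in\Gamma$ and $\|\pi p-b\|\le\delta$, then some $\hat p\in\Gamma$ satisfies $\pi\hat p=b$ and $\|\hat p-p\|\le C\|\pi p-b\|$.*

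*Proof:* Apply Hoffman's bound on each polyhedron. In (ii), choose $\delta$ small enough to exclude the polyhedra whose image, which is closed, does not contain $b$. □

For the rest of this section $T$, and hence $A$, is polyhedral. Then

$$V=\{v\ge0:\ \text{NCP}(T+v)\text{ is solvable}\}=\mathbf R^n_+\cap(-R(A))$$

is a nonempty polyhedron.

**LEMMA 3:** *Let $v\in V$ and $Q\subsetneq\{1,\dots,n\}$. The operator with graph*

$$\{(x_{Q^c},u_{Q^c}):\ (x,u)\in G(A),\ u_Q=-v_Q\}\tag5$$

*is polyhedral and belongs to $\mathcal M$.*

*Proof:* Only maximality requires an argument. The operator $A'(x)=A(x)+(0,x_{Q^c})$ is maximal monotone and polyhedral, so its range is closed. Take $a\in A^{-1}(-v)$ and any $p\in\mathbf R^{Q^c}$. For $(x,u)\in G(A)$, monotonicity gives

$$\langle u+(0,x_{Q^c})-(-v_Q,p),\,a-x\rangle\le\langle x_{Q^c}-v_{Q^c}-p,\ a_{Q^c}-x_{Q^c}\rangle.$$

The right hand side is bounded above, so $(-v_Q,p)\in R(A')$ by Proposition 1(iii). Since $p$ is arbitrary, Proposition 1(iv) applies to (5). □

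We now construct $v^*$, starting from $Q_0=\emptyset$. Suppose that $v^*$ has been defined on $Q_l$, and that $V_l=\{v\in V:v_{Q_l}=v^*_{Q_l}\}$ is nonempty. Stop if $Q_l^c=\emptyset$. Otherwise let $A_l$ be the operator (5) for $Q=Q_l$ and $v\in V_l$. Put

$$\rho_l=\min_{v\in V_l}\ \max_{j\notin Q_l}v_j=\rho(A_l).\tag6$$

If $\rho_l=0$, set $v^*=0$ on $Q_l^c$ and stop. If $\rho_l>0$, let $P_l$ be the set of $j\notin Q_l$ such that $v_j=\rho_l$ for every minimizer in (6). Set $v^*=\rho_l$ on $P_l$, and $Q_{l+1}=Q_l\cup P_l$.

Averaging finitely many minimizers gives one with $v_j<\rho_l$ for all $j\notin Q_{l+1}$. Hence $P_l\ne\emptyset$, the process ends, and $\rho=\rho_0>\rho_1>\cdots$.

**LEMMA 4:** *i) $v^*$ is the unique element of $V$ whose nonincreasing rearrangement is lexicographically least.*

*ii) If $\rho_l>0$, then $P_l$ is the union of the supports of the elements of $K(A_l)$.*

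*Proof:* i) Let $v\in V$ be no larger than $v^*$ in this order, and suppose $v\in V_l$. Deleting the common entries indexed by $Q_l$ does not affect the comparison. Thus $v$ is a minimizer in (6). Consequently $v\in V_{l+1}$ if $\rho_l>0$, and $v=v^*$ if $\rho_l=0$. By induction, $v=v^*$.

ii) By Lemma 2(i), $j\in P_l$ if and only if $w_j=-\rho_l$ for all $w\in R(A_l)$ with $w\ge-\rho_l\mathbf 1$. This condition clearly holds on the support of any $d\in K(A_l)$. Conversely, if it holds, linear programming duality gives $\mu\ge0$ such that

$$w_j+\rho_l+\langle\mu,w+\rho_l\mathbf 1\rangle\le0\quad\text{for all }w\in R(A_l).$$

Adding the $j$-th unit vector to $\mu$ yields an element of $K(A_l)$ whose support contains $j$. □

## 4. STATEMENT AND WELLDEFINEDNESS OF THE ALGORITHM

**Initialization:** Choose $x^0\in\mathbf R^n_{++}$.

**Iterative step:** For $k\ge1$, find $x^k\in\mathbf R^n_{++}$ such that $u^k\in T(x^k)$, where

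$$t_j^k=x_j^k/x_j^{k-1},\qquad u_j^k=-g(t_j^k).\tag7$$

**THEOREM 1:** *For any $x^{k-1}>0$, the iterative step has a solution if and only if $\rho<\beta$. The solution is then unique.*

*Proof:* If the step has a solution, then $u^k\in R(A)$ has all its entries greater than $-\beta$. Hence $\rho<\beta$ by Lemma 2(i).

Conversely, suppose $\rho<\beta$. Put $y=x^{k-1}$ and $F(x)=(g(x_j/y_j))_j$. Since $g(0^+)=-\infty$, the operator $F$ is maximal monotone with domain $\mathbf R^n_{++}$. Therefore $A+F$ is maximal monotone.

Take $r\in(\rho,\beta)$, $a\in A^{-1}(-r\mathbf 1)$, and any $w$ with $w_j+r<\beta$ for all $j$. For $x>0$ and $u\in A(x)$,

$$\langle u+F(x)-w,a-x\rangle\le\sum_j\big(g(x_j/y_j)-w_j-r\big)(a_j-x_j).$$

Each summand is negative for large $x_j$. It is bounded above near zero, because (3) gives $-x_jg(x_j/y_j)\le g'(1)y_j$. By Proposition 1(iii), $\overline{R(A+F)}$ contains all such $w$, and these form a neighborhood of $0$. Thus $0\in R(A+F)$. Uniqueness follows from the strict monotonicity of $F$. □

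## 5. GROWTH OF THE SEQUENCE

In Section 6 we will apply the results of this section to subvectors of $x^k$, which satisfy a proximal iteration only approximately. The following notion covers that situation.

**DEFINITION 4:** *Let $B\in\mathcal M$ and $\{x^k\}\subset\mathbf R^m_{++}$, and define $t^k,u^k$ by (7). The sequence* follows $B$ with errors $\varepsilon_k$ *if $0\le\varepsilon_k\to0$ and, for all large $k$, there is $(\hat x^k,\hat u^k)\in G(B)$ such that each $j$ satisfies $|\hat u_j^k-u_j^k|\le\varepsilon_k$ and one of the following:*

*a) $|\hat x_j^k-x_j^k|\le\varepsilon_kx_j^k$;*

*b) $\hat x_j^k=0$ and $x_j^k\le\varepsilon_k$.*

A GPPA sequence follows $A$ with zero errors. After discarding finitely many terms, we may assume that the definition holds for all $k\ge1$, with $\varepsilon_k\le1/2$. Then $0\le\hat x^k\le2x^k$ and $|\hat x_j^k-x_j^k|\le\varepsilon_k(1+x_j^k)$. Put

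$$\hat Y^k=\sum_{i=1}^k\hat x^i,\qquad\Lambda_k=1+\sum_{i=1}^k\varepsilon_i+\log\max\{1,\|x^k\|\}.$$

**LEMMA 5:** *Let $\{x^k\}$ follow $B$, and let $\theta,r,c$ be as in Lemma 1. Then*

$$(\hat u_j^k+r)\hat x_j^k\le c(\theta x_j^{k-1}-x_j^k)+C\varepsilon_k(1+x_j^{k-1}+x_j^k),\tag8$$

$$-(\hat u_j^k+r)\le c\log(t_j^k/\theta)+\varepsilon_k.\tag9$$

*Moreover, with $C$ independent of $(a,w)\in G(B)$,*

$$\langle w,\hat Y^k-ka\rangle\le\sum_{i=1}^k\langle\hat u^i,\hat x^i\rangle+C\|a\|\Lambda_k.\tag{10}$$

*Proof:* The left inequality in (3) gives $(u_j^k+r)x_j^k\le c(\theta x_j^{k-1}-x_j^k)$. In case (a), multiply it by $\hat x_j^k/x_j^k\in[1-\varepsilon_k,1+\varepsilon_k]$ and use $\hat u_j^k\le u_j^k+\varepsilon_k$. In case (b), the left side of (8) is zero and $cx_j^k\le c\varepsilon_k$. This proves (8). The right inequality in (3) gives (9).

Summing (9) with $\theta=1$ yields $\sum_{i\le k}\hat u_j^i\ge-C\Lambda_k$. Now sum the inequalities $\langle\hat u^i-w,\hat x^i-a\rangle\ge0$ and use $a\ge0$ to obtain (10). □

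**PROPOSITION 3:** *If $\{x^k\}$ follows $B$ and $\rho(B)<\beta$, then*

$$\max\{1,\|x^k\|\}^{1/k}\to\Theta(\rho(B)).$$

*Proof:* Take $r\in(\rho(B),\beta)$, and put $\theta=\Theta(r)>1$ and $\sigma_k=\sum_{i=0}^k\|x^i\|$. By Lemma 2(ii) we may use (10) with $w=-r\mathbf 1$. Together with (8), it gives

$$c(\sigma_k-\theta\sigma_{k-1})\le C(k+\Lambda_k)+C\sum_{i=1}^k\varepsilon_i(\|x^{i-1}\|+\|x^i\|).$$

For every $\delta\in(0,1)$, the right hand side is at most $c\delta\sigma_k+C_\delta k$. Hence $(1-\delta)\sigma_k\le\theta\sigma_{k-1}+C_\delta k$, and $\limsup\sigma_k^{1/k}\le\theta/(1-\delta)$. Letting $\delta\downarrow0$ and $r\downarrow\rho(B)$ proves the upper bound.

The lower bound is trivial if $\rho(B)=0$. Otherwise take $d\in K(B)$ with $\|d\|=1$. By (9) with $r=\rho(B)$,

$$\langle d,\log t^k\rangle\ge\log\Theta(\rho(B))-C\varepsilon_k.\tag{11}$$

Sum (11) and use $\log\|x^k\|\ge\langle d,\log x^k\rangle$. □

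**PROPOSITION 4:** *Let $B$ be tame, with $0<\rho(B)<\beta$, and let $\{x^k\}$ follow $B$ with summable errors. Put $\theta=\Theta(\rho(B))$. Then $x^k/\theta^k$ converges to an element of $K(B)$ whose support contains the supports of all elements of $K(B)$.*

*Proof:* Write $r=\rho(B)$, $K=K(B)$ and

$$z^k=\frac{x^k}{\theta^k},\qquad M_k=1+\max_{i\le k}\|z^i\|,\qquad f_k=\theta^{-k}\sum_{i=1}^k\langle\hat u^i+r\mathbf 1,\hat x^i\rangle.$$

Then $\|\hat Y^k\|\le C\theta^kM_k$. By Proposition 3, $\Lambda_k=O(k)$. Thus (10) implies, for all $(a,w)\in G(B)$,

$$\langle w+r\mathbf 1,\theta^{-k}\hat Y^k\rangle\le f_k+C\|a\|(1+\|w\|)k\theta^{-k}.\tag{12}$$

Choosing $(a,w)$ as in Definition 3 with $\varepsilon=k^{-2}$, we get $f_k\ge-Ck^{-2}M_k$. On the other hand, (8) gives

$$f_k-f_{k-1}/\theta\le c(\|z^{k-1}\|-\|z^k\|)+C\varepsilon_kM_k.$$

Therefore $s_k=c\|z^k\|+f_k$ satisfies

$$s_k+(1-1/\theta)|f_{k-1}|\le s_{k-1}+C(\varepsilon_k+k^{-2})M_k.\tag{13}$$

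For $k_0$ large and all $k>k_0$, summing (13) gives $c\|z^k\|\le s_{k_0}+cM_k/2$. Hence $\{M_k\}$ is bounded. Now (13) shows that $\{s_k\}$ converges and $f_k\to0$. Consequently $\{\|z^k\|\}$ converges.

For $d\in K$, the sequence $\langle d,\log z^k\rangle$ is bounded above. By (11), it is nondecreasing up to summable errors. So it has a finite limit, and $z_j^k$ stays away from zero when $d_j>0$. By linearity, the limit exists for every $d\in\operatorname{span}K$.

By (12), all cluster points of the bounded sequence $\theta^{-k}\hat Y^k$ lie in $K$. Since

$$z^k=\theta^{-k}\hat Y^k-\theta^{-k}\hat Y^{k-1}+o(1),$$

any cluster point $b$ of $\{z^k\}$ lies in $\operatorname{span}K$. By (4), $d_\psi(b,z^k)$ converges. It tends to zero along a subsequence, so $z^k\to b$. Finally $\theta^{-k}\hat Y^k\to\theta b/(\theta-1)$, which shows that $b\in K$. □

We write $\bar x^k=k^{-1}\sum_{i=1}^kx^i$, and define $\bar u^k$ in the same way.

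**THEOREM 2:** *Let $T$ be maximal monotone with $D(T)\cap\mathbf R^n_{++}\ne\emptyset$. Let $\varphi\in\Phi_6$, let $\lambda$ be constant, and suppose $\rho<\beta$. The GPPA sequence has the following properties.*

*i) $\max\{1,\|x^k\|\}^{1/k}\to\Theta(\rho)$.*

*ii) If NCP($T$) has no solution, then $\|\bar x^k\|\to\infty$, and every cluster point $d$ of $\bar x^k/\|\bar x^k\|$ satisfies $\langle d,w\rangle\le0$ for all $w\in R(A)$.*

*iii) If $\rho>0$ and $A$ is tame, then $x^k/\Theta(\rho)^k$ converges to a nonzero element of $K(A)$. Tameness holds if $T$ is semialgebraic or if NCP($T+\rho\mathbf 1$) is solvable.*

*Proof:* Items (i) and (iii) follow from Propositions 3 and 4 and Lemma 2(iii). For (ii), (8) with $\theta=1$ gives $\sum_{i\le k}\langle u^i,x^i\rangle\le C$. Hence, by (10),

$$\langle w,\bar x^k-a\rangle\le C(1+\|a\|)\Lambda_k/k\quad\text{for all }(a,w)\in G(A).\tag{14}$$

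If $\rho=0$, then $\Lambda_k/k\to0$ by (i). By maximality, any cluster point of $\{\bar x^k\}$ would be a zero of $A$. Thus $\|\bar x^k\|\to\infty$. If $\rho>0$, the same conclusion follows from $\|\bar x^k\|\ge\|x^k\|/k$. In both cases $\Lambda_k/k$ is bounded, and it remains to divide (14) by $\|\bar x^k\|$. □

## 6. CONVERGENCE RESULTS FOR POLYHEDRAL OPERATORS

In this section $T$ is polyhedral and $\rho<\beta$. Except in Proposition 5, $\{x^k\}$ is the GPPA sequence. We first show that the coordinates in $Q_l$ can be removed once the corresponding entries of $u^k$ converge.

**LEMMA 6:** *Let $Q=Q_l$, with $Q^c\ne\emptyset$. If $u_Q^k\to-v_Q^*$, then $\{x^k_{Q^c}\}$ follows $A_l$ with errors*

$$\varepsilon_k=C\|u_Q^k+v_Q^*\|^{1/(n+1)}.$$

*Proof:* Fix a large $k$ and put $\tau=\|u_Q^k+v_Q^*\|^{1/(n+1)}<1$. If $\tau=0$, the pair $(x^k_{Q^c},u^k_{Q^c})$ is already in $G(A_l)$.

Otherwise, one of the $n+1$ intervals $(\tau^{i+1},\tau^i]$, $0\le i\le n$, contains no coordinate of $x^k$. For this $i$, let $Z=\{j\notin Q:x_j^k\le\tau^{i+1}\}$. Apply Proposition 2(ii) to $G(A)$, with $\pi(x,u)=(u_Q,x_Z)$ and $b=(-v_Q^*,0)$. The residual is at most $(n+1)\tau^{i+1}$. There are finitely many possible sets $Z$, so the constants are uniform.

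We obtain $(\hat x,\hat u)\in G(A)$, within distance $C\tau^{i+1}$ of $(x^k,u^k)$, with $\hat u_Q=-v^*_Q$ and $\hat x_Z=0$. The indices in $Z$ satisfy Definition 4(b). The other indices in $Q^c$ have $x_j^k>\tau^i$, and so satisfy Definition 4(a). □

To apply Proposition 4, these errors must be summable. The next lemma provides this.

**LEMMA 7:** *Suppose that $\rho_l>0$ and that $u^k_{Q_l}\to-v^*_{Q_l}$ linearly. Put $\theta=\Theta(\rho_l)$. Then, for $j\in P_l$, $u_j^k\to-\rho_l$ and $x_j^k/\theta^k$ tends to a positive limit, both linearly.*

*Proof:* Write $P=P_l$, $r=\rho_l$ and $L=Q_{l+1}^c$. By Lemma 6, $\{x^k_{Q_l^c}\}$ follows $A_l$ with errors $\varepsilon_k$ that tend to zero linearly. By Proposition 4 and Lemma 4(ii), $x_P^k/\theta^k$ has a strictly positive limit. Hence $t_j^k\to\theta$ on $P$, and

$$\delta^k:=u_P^k+r\mathbf 1\to0.$$

It suffices to prove that $\delta^k\to0$ linearly, since the ratios $t_j^k/\theta$ then tend to 1 linearly.

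If $L\ne\emptyset$, Lemma 6 shows that $\{x_L^k\}$ follows $A_{l+1}$. Since $\rho_{l+1}<r$, Proposition 3 shows that it grows at a rate smaller than $\theta$. Thus, whether or not $L$ is empty, we can choose $\eta\in((1+\theta)/2,\theta)$ such that

$$\|x_L^k\|+\theta^k\varepsilon_k=O(\eta^k).$$

Put $Y^k=\sum_{i=1}^kx_P^i$ and $H_k=\sum_{i=1}^k\langle\delta^i,x_P^i\rangle$. Let $\Pi$ be the projection of $R(A_l)$ onto the coordinates in $P$. We claim that, uniformly for $p$ in a bounded subset of $\Pi$,

$$\langle p+r\mathbf 1,Y^k\rangle\le H_k+C\eta^k.\tag{15}$$

By Proposition 2(i), there are uniformly bounded pairs $(a,w)\in G(A_l)$ with $w_P=p$. By (10),

$$\sum_{i=1}^k\langle\hat u^i-w,\hat x^i\rangle\ge-Ck.$$

The coordinates in $P$ contribute $H_k-\langle p+r\mathbf 1,Y^k\rangle+O(\eta^k)$ to this sum. Those in $L$ contribute at most $C\eta^k$, by (8) with $\theta=1$. This proves (15).

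Taking $p=-r\mathbf 1$ gives $H_k\ge-C\eta^k$. Next, $\Pi$ is a polyhedron containing $-r\mathbf 1$ and the points $\hat u_P^k\to-r\mathbf 1$. Therefore $-r\mathbf 1+2(\hat u_P^k+r\mathbf 1)\in\Pi$ for large $k$. Using this point in (15), at index $k-1$, we obtain

$$2\langle\delta^k,Y^{k-1}\rangle\le H_{k-1}+C\eta^k.\tag{16}$$

Now let $E^k=Y^k-\theta Y^{k-1}$. Then

$$x_P^k=(\theta-1)Y^{k-1}+E^k,\qquad E^k-E^{k-1}=x_P^k-\theta x_P^{k-1}.\tag{17}$$

By the mean value theorem, $\delta_j^k=-\omega_j^k(E_j^k-E_j^{k-1})$, where $\omega_j^k=g'(\xi_j^k)/x_j^{k-1}$ and $\xi_j^k\to\theta$. Thus $\theta^k\omega_j^k$ has a positive limit, and $\omega_j^k\le\omega_j^{k-1}$ for large $k$. Put $U_k=\frac12\sum_{j\in P}\omega_j^k(E_j^k)^2$. Since $(s-s')s\ge(s^2-s'^2)/2$, for large $k$ we have

$$\langle\delta^k,E^k\rangle\le U_{k-1}-U_k.$$

Combining this with (16), (17) and $H_k=H_{k-1}+\langle\delta^k,x_P^k\rangle$ gives

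$$H_k+U_k\le\frac{1+\theta}{2}\,(H_{k-1}+U_{k-1})+C\eta^k.$$

Hence $H_k+U_k\le C\eta^k$. As $H_k\ge-C\eta^k$, we get $U_k\le C\eta^k$. It follows that $\|E^k\|\le C(\theta\eta)^{k/2}$, and finally $\|\delta^k\|\le C(\eta/\theta)^{k/2}$. □

It remains to treat the coordinates with $v_j^*=0$.

**PROPOSITION 5:** *Let $B\in\mathcal M$ be polyhedral, with $0\in R(B)$. If $\{x^k\}$ follows $B$ with summable errors, then it converges to a zero of $B$.*

*Proof:* We use (8) and (9) with $\theta=1$, $r=0$ and $c=g'(1)$. Together with (4) and monotonicity, they give, for $(z,w)\in G(B)$,

$$c\,[d_\psi(z,x^k)-d_\psi(z,x^{k-1})]\le-\langle w,\hat x^k-z\rangle+C\varepsilon_k(1+\|x^{k-1}\|+\|x^k\|).\tag{18}$$

Here $C$ does not depend on $w$. Take $w=0$ and recall that $\|x\|\le2d_\psi(z,x)+C$. Since the errors are summable, $\{x^k\}$ is bounded and $d_\psi(z,x^k)$ converges for every zero $z$ of $B$. It is therefore enough to find one cluster point that is a zero.

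*Step 1: Choice of a cluster point.* Let $z$ have maximal support $J$ in the convex set $B^{-1}(0)$, and put $I=J^c$. For $j\in J$, $x_j^k$ stays away from zero, so $u_j^k$ is bounded. Write $t=t_j^k$. By (3),

$$\begin{aligned}
&c(x_j^k-x_j^{k-1}-z_j\log t)+u_j^k(x_j^k-z_j)\\
&\qquad=-x_j^k[g(t)-c(1-1/t)]-z_j[c\log t-g(t)]\\
&\qquad\le-c\min\{x_j^k,z_j\}(\log t-1+1/t).
\end{aligned}$$

Replacing $u_j^k(x_j^k-z_j)$ by $\hat u_j^k(\hat x_j^k-z_j)$ costs $O(\varepsilon_k)$. Thus, for $w=0$, the last expression can be added to the right hand side of (18). Summation shows that $t_j^k\to1$ on $J$, and hence $u_J^k\to0$. Since $d_\psi(z,x^k)$ converges, (4) then gives $\|x_I^k\|-\|x_I^{k-1}\|\to0$.

By (8), the sums $\sum_{i\le k}\langle\hat u^i,\hat x^i\rangle$ are bounded above. By (10) and maximality, all cluster points of $\{\bar x^k\}$ are zeros of $B$. Thus $\bar x_I^k\to0$, and $\{x^k\}$ has a cluster point $y$ with $y_I=0$. For this point,

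$$\|x^k-y\|-\|x^{k-1}-y\|\to0.\tag{19}$$

Let $W=\{w\in\mathbf R^I:(0_J,w)\in B(y)\}$. Apply Proposition 2(ii) to $G(B)$, with $\pi(x,u)=(x,u_J)$ and $b=(y,0)$. It shows that $W\ne\emptyset$ and that

$$\operatorname{dist}(\hat u_I^k,W)\le C(\|\hat x^k-y\|+\|\hat u_J^k\|)\tag{20}$$

whenever the right hand side is small enough. If $0\in W$, we are done. Suppose that $0\notin W$.

*Step 2: Monomials that grow near $y$.* The set $W$ is a polyhedron. Since $y_I=0$, maximality implies that decreasing coordinates preserves membership in $W$. Hence

$$W=\{w:\langle b^i,w\rangle\le-\gamma_i\text{ for all }i\}$$

for finitely many $b^i\ge0$ with $\|b^i\|=1$. The set $\mathcal E=\{i:\gamma_i>0\}$ is nonempty. For $i\in\mathcal E$, put $p_i(x)=\prod_{j\in I}x_j^{b^i_j}$.

By (20) and (9), there are $\delta>0$ and $q>1$ such that, for large $k$,

$$\|x^k-y\|\le2\delta\quad\Longrightarrow\quad p_i(x^k)\ge q\,p_i(x^{k-1})\quad(i\in\mathcal E).\tag{21}$$

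Fix $N$. By (19), if $k$ is large and $\|x^k-y\|\le\delta$, the next $N$ iterates lie within $2\delta$ of $y$. Then (21) and boundedness give $p_i(x^k)\le Cq^{-N}$. As $N$ is arbitrary,

$$p_i(x^k)\to0\quad\text{along the indices with }\|x^k-y\|\le\delta.\tag{22}$$

*Step 3: A choice of $w$.* We claim that for every $x>0$ there is $w\in W$ with

$$w\le0,\qquad-\langle w,x_I\rangle\le C\sum_{i\in\mathcal E}p_i(x),\tag{23}$$

where $C$ does not depend on $x$. Order $I$ by nonincreasing $x_j$. Let $S$ be the longest initial segment that contains the support of no $b^i$ with $i\in\mathcal E$. Put $w=0$ on $S$ and $w=-s$ on $I\setminus S$. For $s$ large enough, depending only on $W$, we have $w\in W$.

Let $j$ be the first index after $S$. Some $b^i$ with $i\in\mathcal E$ is supported in $S\cup\{j\}$. Hence $p_i(x)\ge x_j=\max_{h\in I\setminus S}x_h$, which proves (23).

*Step 4: Contradiction.* Let $k_0\to\infty$ along a subsequence with $x^{k_0}\to y$. Let $k_1+1$ be the first index after $k_0$ with $\|x^{k_1+1}-y\|>\delta$. It exists by (21) and boundedness.

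For $k_0<k\le k_1$, apply (18) to $(y,(0_J,w))$, where $w$ is given by (23) for $x^k$. By (21), the monomials sum geometrically, so

$$d_\psi(y,x^{k_1})\le d_\psi(y,x^{k_0})+C\sum_{i\in\mathcal E}p_i(x^{k_1})+C\sum_{k>k_0}\varepsilon_k.$$

The right hand side tends to zero by (22). Thus $x^{k_1}\to y$, whereas $\|x^{k_1+1}-y\|>\delta$. This contradicts (19). □

We can now prove the main result.

**THEOREM 3:** *Suppose that:*

*i) $T$ is maximal monotone and polyhedral, and $D(T)\cap\mathbf R^n_{++}\ne\emptyset$;*

*ii) $\varphi\in\Phi_6$ and $\lambda>0$ is constant;*

*iii) $\rho<\beta$.*

*Let $v^*$ be the lexicographically least nonnegative vector, in the sense of Lemma 4, for which NCP($T+v^*$) is solvable. Then, for every $x^0>0$, the finite limits*

$$b_j=\lim_{k\to\infty}x_j^k\big/\Theta(v_j^*)^k\qquad(1\le j\le n)$$

*exist. Moreover:*

*a) If $v_j^*>0$, then $b_j>0$ and $u_j^k\to-v_j^*$. Both convergences are linear.*

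*b) There is a solution $x^*$ of NCP($T+v^*$) such that $x_j^k\to x_j^*$ whenever $v_j^*=0$.*

*c) If NCP($T$) has no solution, then $\rho>0$ and $x^k/\|x^k\|$ converges linearly to a certificate of infeasibility in $K(A)$.*

*Proof:* The convergence hypothesis of Lemma 7 is vacuous for $l=0$. Its conclusion at level $l$ supplies that hypothesis at level $l+1$. Induction gives (a).

If $v^*$ has zero entries, let $l$ be the last level. Then $Q_l=\{j:v_j^*>0\}$ and $0\in R(A_l)$. By (a) and Lemma 6, $\{x^k_{Q_l^c}\}$ follows $A_l$ with summable errors. By Proposition 5, it converges to a zero of $A_l$. By (5), this zero is a subvector of some $x^*\in A^{-1}(-v^*)$. This proves (b), which is immediate if $v^*>0$. Since $\Theta(0)=1$, all the limits $b_j$ exist.

Finally, $R(A)$ is closed, so unsolvability implies $\rho>0$. The coordinates outside $P_0$ are exponentially smaller than $\Theta(\rho)^k$. Hence (c) follows from (a) and Theorem 2(iii). □

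**COROLLARY 1:** *Under the assumptions of Theorem 3, suppose that $G(T)$ is an affine subspace. Then the distance from $\bar x^k$ to the solution set of NCP($T+v^*$) tends to zero.*

*Proof:* We have $(\bar x^k,\bar u^k)\in G(T)$. We check that $\min\{\bar x_j^k,\bar u_j^k+v_j^*\}\to0$ for each $j$.

If $b_j>0$, then $t_j^k\to\Theta(v_j^*)$, so $\bar u_j^k+v_j^*\to0$. If $b_j=0$, then $v_j^*=0$ and $\bar x_j^k\to0$. In this case, summing (9) with $\theta=1$ gives $\liminf\bar u_j^k\ge0$.

Now apply Proposition 2(ii) to

$$\Gamma=\{(x,u,s):(x,u)\in G(T),\ s=\min\{x,u+v^*\}\},$$

with $\pi(x,u,s)=s$ and $b=0$. □

The corollary covers $T(x)=Mx+q$ with $M$ positive semidefinite and not necessarily symmetric. It also covers the sum of such an operator and the normal cone of an affine subspace meeting $\mathbf R^n_{++}$.

*Example 2:* Let $T(x)=\langle h,x\rangle h+q$, with $h=(1,-1,-2)$ and $q=(0,-4,-5)$. A feasible monotone linear complementarity problem is solvable, so

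$$V=\{v\ge0:\ v_1+v_2\ge4,\ 2v_1+v_3\ge5\}.$$

The classical method selects the point of least Euclidean norm, $(7/3,5/3,1/3)$. GPPA selects $v^*=(2,2,1)$. For $\varphi=\psi$ and $\lambda=1$, the three coordinates of $x^k$ are asymptotic to positive multiples of $e^{2k}$, $e^{2k}$ and $e^k$.

## 7. COUNTEREXAMPLES

In this section we assume only that $\varphi\in\Phi$ and $\varphi'(0^+)=-\infty$. The next lemma shows that, for a nonpolyhedral operator, the slower coordinates can be prescribed almost freely. We index the coordinates by $0,\dots,m$.

**LEMMA 8:** *Let $\theta>1$. For $1\le j\le m$ and $k\ge1$, let the numbers $t_j^k$ lie in a compact subset of $\mathbf R_{++}$, with $\prod_{i\le k}t_j^i=O(\eta^k)$ for some $\eta<\theta$. Put $t_0^k=\Theta(g(\theta)+\kappa/k)$, where $0<\kappa<\beta-g(\theta)$.*

*Then there are a finite convex function $f$ and $x^0>0$ such that GPPA for $T=\partial f$ has exactly the ratios $t_j^k$. Moreover, $R(T)$ lies in the closed convex hull of $\{u^k\}$, and $\|x^k\|^{1/k}\to\theta$.*

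*Proof:* Put $x^0=(1,\varepsilon,\dots,\varepsilon)$ and define $x^k,u^k$ by (7). Then

$$u_0^{k+1}-u_0^k=\frac{\kappa}{k(k+1)},\qquad x_0^{k+1}-x_0^k\ge(\theta-1)\theta^k.$$

Let $\mu_i=(x_0^i+x_0^{i+1})/2$, and define

$$h_k(x)=\langle u^k,x\rangle-\sum_{i=1}^{k-1}(u_0^{i+1}-u_0^i)\mu_i,\qquad f=\sup_{k\ge1}h_k.$$

The slopes $u^k$ are bounded and the constant terms are nonpositive. So $f$ is finite, and its subgradients lie in the closed convex hull of the slopes. For $l>k$,

$$h_l(x^k)-h_k(x^k)=\sum_{i=k}^{l-1}(u_0^{i+1}-u_0^i)(x_0^k-\mu_i)+\sum_{j\ge1}(u_j^l-u_j^k)x_j^k.$$

All terms of the first sum are negative. Keeping only $i=k$ bounds the whole expression by $-\gamma\theta^k/k^2+C\varepsilon\eta^k$, for some $\gamma>0$. For $l<k$, the term $i=k-1$ gives a bound of the same form.

For small $\varepsilon$, these bounds are nonpositive for all $k$. Hence $f(x^k)=h_k(x^k)$ and $u^k\in\partial f(x^k)$. The last assertion follows from $t_0^k\to\theta>\eta$. □

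**PROPOSITION 6:** *i) For every $\varphi\in\Phi_6$, there are a finite convex $f$ on $\mathbf R^2$ and $x^0>0$ such that, for $T=\partial f$, we have $0<\rho<\beta$, the sequence $x^k/\Theta(\rho)^k$ is unbounded, and $(x_1^k)^{1/k}$ has no limit.*

*ii) If $t\varphi''(t)$ fails to be nonincreasing on $(1,\infty)$, there are a finite convex $f$, in some dimension, and $x^0>0$ such that, for $T=\partial f$, we have $0<\rho<\beta$ and $\lim\|x^k\|^{1/k}<\Theta(\rho)$.*

*Proof:* In both constructions $\rho<\beta$, because $u^1\in R(A)$ has all its entries greater than $-\beta$.

i) Apply Lemma 8 with $m=1$. Let $t_1^k$ alternate between two values in $(1,\theta)$, on blocks whose lengths grow fast enough that $(x_1^k)^{1/k}$ does not converge. By Theorem 2(i), $\Theta(\rho)=\theta$. Since $t_0^k-\theta\sim\kappa/(kg'(\theta))$, we have $x_0^k/\theta^k\to\infty$.

ii) The function $s\mapsto g(e^s)$ is not concave on $(0,\infty)$, so it exceeds one of its tangents somewhere. Thus there are $\theta>1$, $t_*>0$ and $\delta>0$ such that, with $c=\theta g'(\theta)$,

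$$g(t_*)-g(\theta)>c\,(\log(t_*/\theta)+\delta).$$

Define $s_N$ by $t_*s_N^N=\theta^{N+1}e^{-\delta}$. Then

$$N(g(s_N)-g(\theta))\to-c\,(\log(t_*/\theta)+\delta).$$

For large $N$ we therefore have

$$r':=\frac{g(t_*)+Ng(s_N)}{N+1}>g(\theta).$$

Apply Lemma 8 with $m=N+1$, letting $(t_1^k,\dots,t_m^k)$ run through the cyclic shifts of $(t_*,s_N,\dots,s_N)$. Each of these coordinates has geometric mean ratio $\theta e^{-\delta/m}<\theta$, as required.

For every $k$, the average of $u_1^k,\dots,u_m^k$ is $-r'$. The same average is therefore at most $-r'$ on $R(A)$. It follows that $\rho\ge r'>g(\theta)$, whereas $\|x^k\|^{1/k}\to\theta$. □

*Remark 1:* Item (i) shows that tameness cannot be omitted from Theorem 2(iii), nor polyhedrality from Theorem 3. Kernels as in (ii) exist in $\Phi_4$: starting from $\varphi(t)=(\sqrt t-1)^2$, change $\varphi'$ on $(2,3)$ by a uniformly small amount, keeping it $C^1$ and strictly increasing but making it steep somewhere. Thus membership in $\Phi_4$ does not suffice for Theorem 2(i).

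*Remark 2:* Three questions remain outside our results. We have not shown that the condition on $t^2\varphi''(t)$ is necessary. We have not treated variable parameters $\lambda_k$. For unsolvable problems with $\rho=0$, which cannot be polyhedral, we have proved that $\|\bar x^k\|\to\infty$, but not that $\|x^k\|\to\infty$.
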